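# Square-Root Expansions of Weighted Paths for P₀-Matrices and for Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weighted paths of a linear complementarity problem as the barrier parameter $\mu$ tends to zero. If the matrix has nonnegative principal minors, every bounded path is a convergent power series in $\sqrt\mu$. For an arbitrary matrix and almost all weights, every path defined for all small $\mu>0$ is bounded and has such an expansion. Without either hypothesis, the worst convergence exponent of a bounded regular path in dimension $N\ge5$ lies between $2^{-N}$ and $2^{3-N}$. In every bimatrix game, suitably scaled, the curve through almost every point of an explicit open set leads to a quasi-strict equilibrium.

## §1. Introduction

An interior point method follows a curve, and its final phase depends on how the curve ends. The *linear complementarity problem* (LCP) with data $M\in R^{N\times N}$ and $q\in R^N$ asks for $z,s\ge0$ such that $s=Mz+q$ and $zs=0$. Operations on vectors are taken componentwise. Given weights $w>0$, Megiddo [12] considered the curves defined by

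$$
s=Mz+q,\qquad zs=\mu w,\qquad z,s>0. \tag{1}
$$

For a linear program with primal and dual interior points, he proved that the curve exists and converges, as $\mu$ tends to zero, to an optimal solution. He also showed that the limit is *strictly complementary*, meaning that $z+s>0$ there (Propositions 8.2 and 8.3 of [12]). He proposed the study of other classes of matrices and left the case of bimatrix games open.

Several authors have extended the convergence theorem. Recall that a *$P_0$-matrix* is one whose principal minors are all nonnegative. Kojima, Megiddo, Noma, and Yoshise [10] proved convergence for these matrices under feasibility and boundedness conditions; see also [5, 9]. Their argument gives no rate. Monteiro and Tsuchiya [14] analyzed the limiting derivatives for monotone problems. The strongest result known to us is due to Stoer and Wechs [16]. They proved that the path is analytic in $\sqrt\mu$ at zero when $M$ is *sufficient*. Sufficient matrices include the positive semidefinite ones and form a proper subclass of $P_0$ [4]. Related questions for semidefinite programs are treated in [1, 13].

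The usual way to obtain such an expansion is to rescale the variables and invert the Jacobian matrix in the limit. Ma, Végh, and Vladu [11] recently showed that the inverses of $I+DMD$, over positive diagonal matrices $D$, exist and are uniformly bounded exactly when $M$ is sufficient. One might therefore expect the square-root expansion to be special to that class.

In this paper we show that it holds for every bounded path of every $P_0$-matrix, with any positive weights (Theorem 1). If the weights avoid an algebraic hypersurface depending on $M$ and $q$, neither the assumption on the matrix nor boundedness is needed (Theorem 2). For such weights, strict complementarity of the limit also extends from linear programs to all matrices with the same two zero diagonal blocks, degenerate or not. These statements concern curves on which $\mu$ reaches arbitrarily small values. For a general matrix, the curve through a given point need not do so.

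In Section 2 we collect preliminary facts. Section 3 treats $P_0$-matrices, and Section 4 treats generic weights. In Section 5 we determine, within a factor of eight, the worst convergence exponent of bounded regular paths. In Section 6 we prove convergence to quasi-strict equilibria of scaled bimatrix games, for almost all starting points in an explicit open set.

## §2. On Paths and Their Expansions

We write $e$ for a vector of ones and $D_x$ for the diagonal matrix with diagonal $x$. The letter $i$ denotes the imaginary unit.

It is useful to let the data move with the parameter. Consider

$$
s=M(\mu)z+q(\mu),\qquad zs=f(\mu),\qquad z,s>0, \tag{2}
$$

where the entries of $M,q,f$ are real polynomials in $\mu$, and $f(\mu)>0$ for small $\mu>0$. Besides (1), this covers infeasible paths, where $q(\mu)=q+\mu\bar q$, and regularized paths, where $M(\mu)=M+\mu I$.

A *path* is a continuous solution $z(\mu)$ defined on some interval $0<\mu<\mu_0$. It is *bounded* if it remains bounded as $\mu$ tends to zero. It is *regular* if the Jacobian matrix

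$$
J=D_s+D_zM
$$

is nonsingular along it for all small $\mu$.

We use the following standard facts on semialgebraic sets and functions (see [3]).

- A semialgebraic family of nonempty sets, indexed by small $\mu>0$, has a semialgebraic selection that is continuous for small $\mu$.
- If the sets are finite, then for small $\mu$ the family consists of finitely many disjoint graphs of continuous semialgebraic functions.
- For small $\mu>0$, a semialgebraic function equals a convergent Laurent series in $\mu^{1/\rho}$, for some positive integer $\rho$.
- A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

All our Laurent series have only finitely many negative powers. The next two propositions use standard arguments and are included for completeness.

**Proposition 1.** *A regular path of (2) is given, for small $\mu$, by a convergent Laurent series in $\mu^{1/\rho}$, where $\rho\le2^N$.*

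*Proof.* For fixed $\mu$ we have $N$ equations of degree at most two in $z$. By Bézout's theorem, they have at most $2^N$ nonsingular complex solutions. Thus, for small $\mu$, the real nonsingular solutions form finitely many disjoint graphs of continuous semialgebraic functions. By continuity the path is one of them, so it has an expansion in some $\mu^{1/\rho}$.

Take $\rho$ minimal. Multiplying $\mu^{1/\rho}$ by the $\rho$th roots of unity produces $\rho$ distinct vectors of series. Each satisfies the equations, and for each the series $\det J$ is nonzero. At a sufficiently small $\mu>0$ they give $\rho$ distinct nonsingular solutions. Hence $\rho\le2^N$. ∎

Existence of bounded paths can be obtained from the Brouwer degree, as in [5]. The solutions of the LCP are the zeros of $G(z)=\min(z,Mz+q)$.

**Proposition 2.** *Let $\Omega$ be a bounded open semialgebraic set with no solution of the LCP on its boundary. If $\deg(G,\Omega,0)\ne0$, then for every $w>0$ the system (1) has a path in $\Omega$. Such a set $\Omega$ exists if $M$ is a $P_0$-matrix and the solution set is nonempty and bounded.*

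*Proof.* For $\mu>0$, the solutions of (1) are exactly the zeros of the Chen–Harker–Kanzow–Smale function

$$
G_\mu(z)=\tfrac12\Big(z+s-\sqrt{(z-s)^2+4\mu w}\Big),\qquad s=Mz+q.
$$

As $\mu$ tends to zero, $G_\mu$ tends uniformly to $G$. It therefore has a zero in $\Omega$ for every small $\mu$, and a semialgebraic selection gives a path.

For the second assertion, let $\Omega$ be an open ball containing all solutions, and fix a solution $(z^*,s^*)$. Put

$$
M_\lambda=(1-\lambda)M+\lambda I,\qquad q_\lambda=s^*-M_\lambda z^*.
$$

For $0<\lambda\le1$ the principal minors of $M_\lambda$ are positive, so $z^*$ is the only solution of the corresponding LCP [4]. The degree is thus constant for $0\le\lambda\le1$. At $\lambda=1$ the map is a translation, so the degree is 1. ∎

## §3. Nonnegative Principal Minors

For $K\subseteq\{1,\dots,N\}$, let $m_K$ denote the principal minor of $M$ on $K$, with $m_\emptyset=1$. Then

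$$
\det(M+D_d)=\sum_K m_K\prod_{j\notin K}d_j. \tag{3}
$$

If $M$ is a $P_0$-matrix and $d>0$, this determinant is positive. Since $J=D_z(M+D_{s/z})$, every path is then regular.

Suppose $(z,s)$ and $(z',s')$ both satisfy the equations in (2). Then $M(z'-z)=f/z'-f/z$, that is,

$$
(M+D_d)(z'-z)=0,\qquad d=\frac{f}{zz'}. \tag{4}
$$

For a $P_0$-matrix, (3) and (4) give the well-known uniqueness of positive solutions.

The identity (4) holds over any field. We shall apply it to the series of a path and one of its conjugates, which need not be real. The idea of excluding fractional powers by examining conjugate branches comes from the proof of Rellich's theorem on eigenvalues (see [8]). Here the signs of the minors take the place of symmetry.

**Theorem 1.** *Suppose $M(\mu)$ is a $P_0$-matrix for all small $\mu>0$, and let $z(\mu)$ be a path of (2).*

(i) *For small $\mu$, the path is a convergent Laurent series in $\sqrt\mu$.*

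(ii) *Suppose also that $f(\mu)=\mu w$ and that the path is bounded. Then it is a convergent power series in $\sqrt\mu$, and its limit $z(0)$ solves the LCP with data $M(0),q(0)$. For each $j$, the exact orders of $(z_j,s_j)$ are $(1,\mu)$, $(\mu,1)$, or $(\sqrt\mu,\sqrt\mu)$.*

(iii) *Under the assumptions of (ii), if the limit is strictly complementary then the path is a power series in $\mu$. Otherwise, $\|z(\mu)-z(0)\|$ has exact order $\sqrt\mu$.*

*Proof.* By Proposition 1, the components of $z$ and $s$ belong to the field of complex Laurent series in some $\mu^{1/\rho}$. Let $c_j\mu^{a_j}$ be the leading term of $z_j$, that is, its term of least exponent. Since the path is positive, $c_j>0$.

Consider the field automorphism

$$
\sigma\Big(\sum_r\gamma_r\mu^r\Big)=\sum_r\gamma_r\exp(4\pi ir)\,\mu^r.
$$

It fixes exactly the Laurent series in $\sqrt\mu$. In particular it fixes the data, so $z'=\sigma z$ and $s'=\sigma s$ satisfy the same equations as $z$ and $s$. By (4), part (i) will follow if we show that $\det(M+D_d)\ne0$.

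Call a nonzero series *aligned* if its leading term has the form

$$
\gamma\exp(2\pi ir)\,\mu^r,\qquad \gamma>0.
$$

Products and reciprocals of aligned series are aligned. Sums are aligned too: leading terms with the same exponent have the same argument, so they cannot cancel.

A real polynomial that is positive for small $\mu>0$ is aligned. This applies to each $f_j$ and to each $m_K$ that is not identically zero. Moreover, the leading term of $z_jz_j'$ is

$$
c_j^2\exp(4\pi ia_j)\,\mu^{2a_j},
$$

so $z_jz'_j$ is aligned. Hence each $d_j$ is aligned.

It follows that every nonzero term in (3) is aligned. The term with $K=\emptyset$ is nonzero, so the sum is aligned and therefore nonzero. Thus $z'=z$, which proves (i).

Under the assumptions of (ii), both $z$ and $s$ are bounded, so their series contain no negative powers. Passing to the limit in (2) shows that $z(0)$ solves the LCP. The leading exponents of $z_j$ and $s_j$ are nonnegative multiples of $1/2$ whose sum is 1. This proves (ii).

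If the limit is strictly complementary, every $a_j$ is an integer. Repeat the argument with the automorphism that multiplies $\mu^r$ by $\exp(2\pi ir)$. Now $z'$ has the same leading terms as $z$, so every nonzero term in (3) has a positive leading coefficient. Again $z'=z$, and hence only integer exponents occur.

If the limit is not strictly complementary, some $z_j$ has exact order $\sqrt\mu$. Together with (ii), this proves (iii). ∎

Combining the theorem with Proposition 2 and uniqueness, we obtain a statement whose hypotheses concern only the problem.

**Corollary 1.** *Let $M$ be a $P_0$-matrix, and suppose the LCP has a nonempty bounded solution set. For every $w>0$ and all small $\mu>0$, the system (1) has a unique solution $z(\mu)$. It is a convergent power series in $\sqrt\mu$, its limit solves the LCP, and*

$$
\|z(\mu)-z(0)\|=O(\sqrt\mu).
$$

The hypotheses hold for every linear program with primal and dual interior points. By comparison, Proposition 1 alone gives only the exponent $2^{-N}$.

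Two examples show how the general $P_0$ case differs from linear programming. Both have block triangular matrices with positive semidefinite diagonal blocks, so both matrices are in $P_0$. First, let

$$
s_1=z_2,\qquad s_2=1-z_1,\qquad s_3=2z_1+z_3-1.
$$

Then $z_1=w_1/(w_1+w_2)$ along the path, and

$$
z_3(0)=\max\Big(0,\frac{w_2-w_1}{w_1+w_2}\Big).
$$

Thus the limit need not be differentiable in the weights, and Theorem 1 cannot be strengthened to joint analyticity in $\sqrt\mu$ and $w$.

Second, let $w=e$ and

$$
s_1=1,\qquad s_2=1-z_1,\qquad s_3=z_2-z_1.
$$

Here $z_3=(1-\mu)/\mu$, so negative powers can occur in part (i).

The class $P_0$ is closed under the bordering operation

$$
M\longmapsto\begin{pmatrix}1&0\\ c&M\end{pmatrix}.
$$

The next proposition shows that it is the largest class with this closure property for which Theorem 1(i) holds.

**Proposition 3.** *If $M$ is not a $P_0$-matrix, then some system (2), whose matrix is a constant bordering of $M$, has a bounded path whose expansion contains $\mu^{1/4}$.*

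*Proof.* Suppose $m_K<0$. The determinant (3) is negative if the $d_j$ are large outside $K$ and sufficiently small on $K$. It is positive if all the $d_j$ are large. Hence $(M+D)\xi=0$ for some $D=D_d$ with $d>0$ and some real $\xi\ne0$.

Let $b_j=|\xi_j|$. Let $a_j=b_j$ if $b_j>0$, and $a_j=1$ otherwise. Introduce a new pair $(z_0,s_0)$, and consider the equations

$$
s_0=z_0,\qquad s=Mz+(D-M)(a+z_0b).
$$

They are satisfied by $z_0=s_0=\sqrt\mu$ and

$$
z=a+\sqrt\mu\,b+\sqrt2\,\mu^{1/4}\xi,\qquad
s=D\big(a+\sqrt\mu\,b-\sqrt2\,\mu^{1/4}\xi\big).
$$

These vectors are positive for small $\mu$. Since $ab=\xi^2$, the products are $z_0s_0=\mu$ and $zs=d(a^2+\mu b^2)$. Both are polynomial in $\mu$ and positive for $\mu>0$. ∎

## §4. On Generic Weights

We return to (1) and let the matrix be arbitrary. We call $M$ *bipartite* if

$$
M=\begin{pmatrix}0&B^T\\ A&0\end{pmatrix},\qquad A,B\in R^{m\times n}. \tag{5}
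$$

Linear programming is the case $B=-A$. Bimatrix games give matrices of this form with $A$ and $B$ positive.

Our argument examines the equations satisfied by the leading coefficients of a path. This device goes back at least to Bernstein [2] and underlies the polyhedral end games of Huber and Verschelde [7]. Here $M$ and $q$ stay fixed, however degenerate they are, and only the weights are generic.

**Theorem 2.** *For every $M$ and $q$ there is a nonzero polynomial $\Delta$ such that the following statements hold whenever $w>0$ and $\Delta(w)\ne0$.*

(i) *For all small $\mu>0$, the matrix $J$ is nonsingular at every solution of (1).*

(ii) *Every path of (1) is bounded, is a convergent power series in $\sqrt\mu$ for small $\mu$, and tends to a solution of the LCP.*

(iii) *If $M$ is bipartite, every path is a power series in $\mu$, and its limit is strictly complementary.*

*Proof.* Write $\zeta=(z,s)\in R^{2N}$. A *dictionary* is a system equivalent to $s=Mz+q$ of the form

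$$
\zeta_l=g_{l0}+\sum_{k\in K}g_{lk}\zeta_k\qquad(l\notin K), \tag{6}
$$

where $K\subset\{1,\dots,2N\}$ has $N$ elements. The set $K$ determines the coefficients. A *truncation* is obtained from a dictionary by replacing any subset of its coefficients, possibly empty, by zeros.

Each truncation expresses all variables in terms of $\zeta_K$. It therefore defines a polynomial map

$$
\Phi:R^K\to R^N,\qquad \Phi_j(\zeta_K)=\zeta_j\zeta_{N+j}.
$$

There are finitely many such maps. Their critical values form a semialgebraic set, which has measure zero by Sard's theorem. Let $\Delta$ be a nonzero polynomial vanishing on this set.

Suppose $\Delta(w)\ne0$. Then $\Delta(\mu w)$ is a nonzero polynomial in $\mu$, so it has no small positive roots. One of the maps $\Phi$ is $z\mapsto z(Mz+q)$, whose derivative is $J$. This proves (i).

Now consider any path. By (i) and Proposition 1, each $\zeta_k$ has a leading term $c_k\mu^{a_k}$ with $c_k>0$. The exponents might be negative, but they satisfy

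$$
a_j+a_{N+j}=1.
$$

Choose a dictionary that maximizes $\sum_{k\in K}a_k$. If $k\in K$ and $g_{lk}\ne0$, a pivot replaces $k$ by $l$ in $K$. Maximality therefore gives $a_l\le a_k$. Consequently, all the nonconstant terms in the $l$th equation of (6) are $O(\mu^{a_l})$. It follows that $g_{l0}\ne0$ implies $a_l\le0$.

Put $a_0=0$, $\eta_0=1$, and $\eta_k=\mu^{-a_k}\zeta_k$ for $k\ge1$. The equations of (1) become

$$
\eta_l=\sum_{k\in K\cup\{0\}}g_{lk}\,\mu^{a_k-a_l}\eta_k\quad(l\notin K),
\qquad \eta_j\eta_{N+j}=w_j. \tag{7}
$$

Every power of $\mu$ with a nonzero coefficient in (7) is nonnegative. At $\mu=0$, the linear equations form the truncation that retains the coefficients with $a_k=a_l$. Let $\Phi$ be its map. Along the path $\eta$ tends to $c$, so $c$ satisfies the truncated equations and $\Phi(c_K)=w$. Since $\Delta(w)\ne0$, the matrix $\Phi'(c_K)$ is nonsingular.

We use this nonsingularity to restrict the exponents. Suppose real numbers $\theta_0,\dots,\theta_{2N}$ satisfy

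$$
\theta_0=0,\qquad \theta_j+\theta_{N+j}=0\ \ (1\le j\le N),\qquad
\theta_l=\theta_k\ \text{ if } g_{lk}\ne0\text{ and }a_l=a_k. \tag{8}
$$

For every real $\lambda$, the numbers $c_k\exp(\lambda\theta_k)$ then solve (7) at $\mu=0$. But $c$ is an isolated solution, and its components are positive. Hence all the $\theta_k$ vanish.

The choice

$$
\theta_k=a_k(1-a_k)(1-2a_k)
$$

satisfies (8), because this cubic vanishes at zero and changes sign when $a_k$ is replaced by $1-a_k$. Therefore every $a_k$ belongs to $\{0,\frac12,1\}$.

The system (7) is now polynomial in $\eta$ and $\sqrt\mu$. By the analytic implicit function theorem, its solution near $c$ is unique and is analytic in $\sqrt\mu$ at zero. The rescaled path coincides with this solution for small $\mu$. Since $\zeta_k=\mu^{a_k}\eta_k$ and $a_k\ge0$, the path is a power series in $\sqrt\mu$. Passing to the limit in (1) proves (ii).

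Finally, suppose $M$ is bipartite, and write $z=(x,y)$ and $s=(v,u)$. The linear equations split into one system in $(x,u)$ and another in $(y,v)$. Their solution space is a product, so each equation of a dictionary involves variables from only one group. Each complementary pair has one member in each group.

Set $\theta_0=0$. Let $\theta_k=a_k(1-a_k)$ in the first group and $\theta_k=-a_k(1-a_k)$ in the second. These numbers satisfy (8), so every $a_k$ is 0 or 1. Thus (7) is polynomial in $\mu$, and the implicit function theorem gives a power series in $\mu$. In each complementary pair one exponent is zero, so that member has a positive limit. This proves (iii). ∎

In Megiddo's construction the weights are determined by an interior starting point $z^0$. Namely, $w=F(z^0)$, where $F(z)=z(Mz+q)$. Suppose the polynomial $\det F'$ is not identically zero. Then $F$ is a local diffeomorphism outside a closed null set, so inverse images of null sets are null. In this case Theorem 2 applies to the weights of almost every interior starting point.

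Proposition 2 and Theorem 2(iii) also give an existence statement that does not mention paths.

**Corollary 2.** *Let $M$ be bipartite. Every set $\Omega$ satisfying the hypotheses of Proposition 2 contains a strictly complementary solution of the LCP.*

## §5. Behavior in the Worst Case

We now allow both an arbitrary matrix and arbitrary weights. The general bound of Proposition 1 then turns out to be nearly attained, even by the distance to the limit.

**Theorem 3.**

(i) *Every bounded regular path of (1) converges to a solution $z(0)$, and $\|z(\mu)-z(0)\|=O(\mu^{2^{-N}})$.*

(ii) *For every $N\ge5$ there is a system (1), with $w=e$ and a lower triangular matrix with entries in $\{0,\pm1,\pm2\}$, that has a bounded regular path for which $\|z(\mu)-z(0)\|$ has exact order $\mu^{2^{3-N}}$.*

*Proof.* Part (i) follows from Proposition 1.

For (ii), put $m=N-3$. Let $\ell_2=z_1+z_2$, and let $\ell_k=z_k$ for $3\le k\le m$. Define the problem by

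$$
\begin{aligned}
s_1&=1,\qquad s_2=z_2,\\
s_k&=2\ell_{k-1}-z_k\qquad(3\le k\le m),\\
s_{m+1}&=1-\ell_m+z_2,\\
s_{m+2}&=2(z_2+z_{m+1}-z_1)-z_{m+2},\\
s_{m+3}&=z_1+z_{m+2}-z_2.
\end{aligned}
$$

We solve the equations $z_ks_k=\mu$ in order. Write $\tau=\sqrt\mu$. If $b=\tau(1+\delta)$ with $\delta>0$, the equation $z(2b-z)=\mu$ has two simple positive roots. The larger is

$$
z=\tau(1+\delta'),\qquad \delta'=\delta+\sqrt{2\delta+\delta^2}, \tag{9}
$$

and $\delta'\sim\sqrt{2\delta}$ as $\delta$ tends to zero. We always choose this root.

First, $z_1=\mu$ and $z_2=\tau$, so $\ell_2=\tau(1+\tau)$. By (9) and induction,

$$
\ell_k=\tau(1+\delta_k)\qquad(2\le k\le m),
$$

where $\delta_k>0$ has exact order $\mu^{2^{1-k}}$.

Next, $z_{m+1}=\mu/(1-\tau\delta_m)$. Thus

$$
z_2+z_{m+1}-z_1=\tau(1+\delta),\qquad \delta\sim\mu\delta_m.
$$

Another application of (9) gives $z_{m+2}-z_2\sim\mu\sqrt{2\delta_m}$. The last equation now yields

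$$
1-z_N\sim\sqrt{2\delta_m},
$$

which has exact order $\mu^{2^{-m}}=\mu^{2^{3-N}}$. All other components of $z$ are $O(\sqrt\mu)$.

For small $\mu$ all variables are positive. The Jacobian matrix is triangular, and its diagonal entries are nonzero because every chosen root is simple. The path is therefore bounded and regular. ∎

## §6. Extensions to Bimatrix Games

Let $A,B\in R^{m\times n}$ be cost matrices. The row player chooses a mixed strategy $\hat y$ to minimize $\hat y^TA\hat x$, and the column player chooses $\hat x$ to minimize $\hat y^TB\hat x$. An equilibrium is *quasi-strict* if every pure best reply is played with positive probability.

A positive affine change of either player's costs preserves best replies. We may therefore assume that all entries of $A$ and $B$ lie in $[2,\frac52]$. The equations proposed in [12] are (1) with the matrix (5) and $q=-e$:

$$
x(B^Ty-e)=\mu w^1,\qquad y(Ax-e)=\mu w^2,\qquad x,y>0,\quad\mu>0. \tag{10}
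$$

Normalizing a solution of this LCP gives an equilibrium [4]. The equilibrium is quasi-strict exactly when the solution is strictly complementary.

After normalization, (10) describes a weighted version of the logarithmic games of Harsanyi [6], who used their algebraic curves to reach equilibria. The use of Sard's theorem to obtain smooth curves is also standard [9]. Norde [15] proved that every bimatrix game has a quasi-strict equilibrium. We show that the curves (10) lead to one, with no nondegeneracy assumption on the game.

**Theorem 4.** *Let the entries of $A$ and $B$ lie in $[2,\frac52]$, and let*

$$
S=\{(x,y)>0:\ 1<e^Tx<2,\ \ 1<e^Ty<2\}.
$$

*For $(x^0,y^0)\in S$, choose the weights so that this point solves (10) at $\mu=1$. For almost every such point, the solutions $(x,y,\mu)$ of (10) form a smooth curve. In one direction from $(x^0,y^0,1)$, this curve converges to a point $(\bar x,\bar y,0)$, and*

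$$
\big(\bar x/e^T\bar x,\ \bar y/e^T\bar y\big)
$$

*is a quasi-strict equilibrium. The final part of this arc is a convergent power series in $\mu$.*

*Proof.* The weights are positive, since $Ax^0>2e$ and $B^Ty^0>2e$. Let $\Gamma$ be the solution set of (10), and let $F$ be as in Section 4.

By Sard's theorem, almost every $w$ is a regular value of $(z,\mu)\mapsto F(z)/\mu$. For such $w$, the set $\Gamma$ is a smooth one-dimensional manifold. Almost every $w$ also satisfies $\Delta(w)\ne0$. Since $F'(0)=-I$, both conditions hold for almost every starting point. Fix such a point.

On $\Gamma$, define

$$
\alpha=\frac1{e^Tx},\quad \beta=\frac1{e^Ty},\quad
\hat x=\alpha x,\quad \hat y=\beta y,\quad t=\alpha\beta\mu,
$$

and put $\hat u=A\hat x-\alpha e$ and $\hat v=B^T\hat y-\beta e$. Then

$$
\hat x\hat v=tw^1,\qquad \hat y\hat u=tw^2. \tag{11}
$$

Summing components gives

$$
\alpha=\hat y^TA\hat x-t\,e^Tw^2,\qquad
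\beta=\hat y^TB\hat x-t\,e^Tw^1. \tag{12}
$$

A superscript 0 will indicate a value at the starting point. We have $\frac12<\alpha^0,\beta^0<1$, and hence $\hat u^0>e$ and $\hat v^0>e$.

We first show that the starting point is the only point of $\Gamma$ with $t=t^0$. At any such point, (11) gives

$$
\hat x-\hat x^0=\hat x\,\frac{\hat v^0-\hat v}{\hat v^0}. \tag{13}
$$

The components on the left sum to zero, so $\hat v^0-\hat v$ has both a nonnegative and a nonpositive component. Its maximum norm is therefore at most the largest difference between two of its components. These differences are the same as for $B^T(\hat y^0-\hat y)$.

The entries of $B$ are within $\frac14$ of $\frac94$, and the components of $\hat y^0-\hat y$ sum to zero. Thus each component of $B^T(\hat y^0-\hat y)$ has absolute value at most $\frac14\|\hat y-\hat y^0\|_1$. By (13),

$$
\|\hat x-\hat x^0\|_1\le\|\hat v-\hat v^0\|_\infty\le\tfrac12\|\hat y-\hat y^0\|_1.
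$$

Symmetrically, $\|\hat y-\hat y^0\|_1\le\frac12\|\hat x-\hat x^0\|_1$. So $\hat x=\hat x^0$ and $\hat y=\hat y^0$. By (12), the point is the starting point.

Next, $t$ has a nonzero derivative along $\Gamma$ at the starting point. Indeed, suppose a tangent vector has $dt=0$. Differentiating (11) gives

$$
d\hat x=-\hat x^0\,\frac{d\hat v}{\hat v^0},\qquad
d\hat y=-\hat y^0\,\frac{d\hat u}{\hat u^0}.
$$

The components of $d\hat x$ sum to zero, as do those of $d\hat y$. The preceding estimates then give $\|d\hat x\|_1\le\frac12\|d\hat y\|_1$ and $\|d\hat y\|_1\le\frac12\|d\hat x\|_1$. Both vectors vanish. By (12), so do $d\alpha$ and $d\beta$, and the tangent vector is zero.

Thus $t-t^0$ has exactly one zero on $\Gamma$ and changes sign there. The component through the starting point cannot be a closed loop, so it is an open arc. Follow the half on which $t<t^0$. On this half, (12) implies

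$$
\alpha\ge\alpha^0-\tfrac12>0,\qquad \beta\ge\beta^0-\tfrac12>0.
$$

Hence $x$, $y$, and $\mu=t/(\alpha\beta)$ remain bounded.

For any $C$ and $\varepsilon>0$, the points of $\Gamma$ with $\|(x,y,\mu)\|\le C$ and $\mu\ge\varepsilon$ form a compact set, because (10) prevents a component of $x$ or $y$ from tending to zero there. The arc is a connected component of the manifold $\Gamma$, so it eventually leaves every compact subset of $\Gamma$. Therefore $\mu$ tends to zero along the chosen half.

By Theorem 2(i), $\mu$ is a local coordinate at every point of the final part of this half. It is thus strictly monotone there, and this part is a path in the sense of Section 2. Theorem 2(iii) shows that the path is a power series in $\mu$ with a strictly complementary limit. Finally, $A\bar x\ge e$ and $B^T\bar y\ge e$, so both limit vectors are nonzero and can be normalized. ∎

The theorem does not assert that $\mu$ is monotone on the whole arc, and it makes no claim about starting points outside $S$.

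Some weights must be excluded in Theorem 2(iii), even for games. Take

$$
A=B=\begin{pmatrix}2&2\\2&5/2\end{pmatrix},\qquad w^1=w^2.
$$

Setting $x=y$ reduces (10) to $x(Ax-e)=\mu w^1$. Since $A$ is positive definite, Corollary 1 gives a path converging to the unique solution $\bar x=(\frac12,0)^T$ of the reduced LCP. At this point $A\bar x-e=0$, so the second strategy is a best reply that is not played. Strict complementarity of the limit, which holds for all positive weights in linear programming, can thus fail in a game at exceptional weights.
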